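# The Minimax Regret of Heteroscedastic Generalized Linear Bandits: Three Regimes for the Worst-Case Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear bandits in dimension $d\ge2$. The link is known, and its largest and smallest slopes have ratio at most $\rho$. The noise variance may depend on the action, and a bound on it is revealed after acting. For total variance $J$, the regret bound of Zhao et al. (2022) and its successors has leading term $\rho d\sqrt J$. We determine the best possible replacement for $\rho$ up to logarithmic factors, for the worst-case link, expected regret, known variance budgets, and sufficiently large $J$ and horizon. The answer depends on a ratio $\chi\ge1$, which compares the variance budget of the noisiest actions with $J$. It is $\rho^{(d-1)/(d+3)}$ for small $\chi$ and $\rho^{d/(d+4)}$ for large $\chi$, so action-dependent noise costs exactly one dimension in the exponent. In between, it is $\rho^{(d-2)/(d+2)}\chi^{2/(d+2)}$ when $d\ge3$ and $\rho^{1/13}\chi^{5/13}$ when $d=2$. The lower bounds use Gaussian noise. The matching algorithm needs only finite variances, but it is not computationally efficient.

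## 1 Introduction

In a generalized linear bandit, action $a$ has mean reward $h(\langle a,\theta^*\rangle)$, where $h$ is a known increasing link (Filippi et al., 2010). When the noise level varies, one hopes for regret that scales with the total variance $J=\sum_t\sigma_t^2$ of the observed rewards rather than with the horizon $T$.

Zhao et al. (2022) obtained such a guarantee for every link with $\kappa\le h'\le K$. With $\rho=K/\kappa$, $\|a\|\le A$, $\|\theta^*\|\le B$ and $R$-sub-Gaussian noise, their Theorem 6.8 gives regret
$$\widetilde O\big(\rho d\sqrt J+\rho(KAB+R)\sqrt{dT}\big).\tag{1.1}$$
Later work removes the $\sqrt T$ term but keeps the factor $\rho$ (Ye et al., 2025). This factor is natural, because the learner may gather information where the link is flat and pay regret where it is steep.

We determine how far (1.1) can be improved. The best coefficient of $\sqrt J$ depends on $R$ and $T$ through $\chi=R^2T/J$. Define
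$$\Phi=\max\Big\{\rho^{\frac{d-1}{d+3}},\ \min\big\{\Psi,\ \rho^{\frac d{d+4}}\big\}\Big\},\qquad 
\Psi=\begin{cases}\rho^{\frac{d-2}{d+2}}\chi^{\frac2{d+2}},&d\ge3,\\[2pt] \rho^{1/13}\chi^{5/13},&d=2.\end{cases}\tag{1.2}$$
Measure rewards in units of $\kappa AB$, and suppose that $J$, $\chi$ and $T$ are known. We prove that the minimax expected regret for the worst link is $\widetilde\Theta(d\Phi\sqrt J)$ whenever $d\ge2$ and $d\rho^3\le\sqrt J\le T/(Cd\rho^2)$.

The paper makes three contributions.

- We construct hard instances for all three regimes of (1.2). They satisfy the assumptions of Zhao et al. (2022), and their decision sets are fixed in advance.
- We give a matching algorithm that randomizes between two actions in each round. In fixed dimension it improves the leading term of (1.1) by a factor of at least $\rho^{4/(d+4)}$, up to logarithms. When $d\ge C\log(2\rho)$, that leading term is already optimal up to logarithms.
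- We locate the point at which heteroscedasticity starts to cost. For $d\ge3$ it is free up to $\chi=\rho^{2/(d+3)}$, and its cost stops growing at $\chi=\rho^{4/(d+4)}$.

**Table 1:** Coefficient of $d\sqrt J$, up to logarithms. Our rows are tight in the range of $J$ and $T$ given above.

| Result | Range of $\chi$ | Coefficient | Type |
|---|---|---|---|
| Zhao et al. (2022); Ye et al. (2025) | all | $\rho$ | Upper |
| This work | $1\le\chi\le\chi_0$ | $\rho^{(d-1)/(d+3)}$ | Upper and lower |
| This work | $\chi_0\le\chi\le\rho^{4/(d+4)}$ | $\Psi$ | Upper and lower |
| This work | $\chi\ge\rho^{4/(d+4)}$ | $\rho^{d/(d+4)}$ | Upper and lower |

Here $\chi_0=\rho^{2/(d+3)}$ for $d\ge3$, and $\chi_0=\rho^{8/25}$ for $d=2$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\hat x=x/\|x\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $L=\log_2(8\rho T)$. In our results, a tilde hides a fixed power of $L$.

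## 2 Related work

**Variance-dependent upper bounds.** Kirschner & Krause (2018) formulated bandits with heteroscedastic noise. For linear rewards the rate is $\widetilde\Theta(d\sqrt J)$ (Zhou & Gu, 2022; He & Gu, 2025). For a general class, Ye et al. (2025) and Li & Gu (2025) obtain, under different noise assumptions, the leading term $\sqrt{J\dim_E\log\mathcal N}$. Here $\dim_E$ is an eluder dimension and $\mathcal N$ is a covering number. The standard estimate $\dim_E=\widetilde O(d\rho^2)$ (Russo & Van Roy, 2013) turns this into $\rho d\sqrt J$.

**Action-dependent variances.** The closest lower bounds are due to Jia et al. (2024). They separate adversaries that set the variance before the action from those that set it afterwards. They also consider both the total variance of the played actions and that of the noisiest actions. Their hard function classes are built for the purpose. We borrow their device of an uninformative safe action accompanied by costly alternatives. Our task is to find how much of that structure fits in a $d$-dimensional generalized linear class.

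**Dependence on the link.** For self-concordant exponential families, the worst slope can be removed from the leading term; Kim et al. (2026) treat the heteroscedastic case. The model behind (1.1) makes neither assumption. Dong et al. (2019) use packings to build hard logistic instances. Rajaraman et al. (2023) study the burn-in period of ridge bandits, which is the idea behind our Theorem 4.1(b). Bakhtiari et al. (2026) prove lower bounds on the eluder dimension of generalized linear models.

**Tools.** We combine the influence-function method of Catoni (2012), estimation by pairwise tests (Birgé, 2006), and the optimistic reweighting of Zhang (2022). Our geometric arguments build on polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975), the parametrization of monotone sets by Minty (1962), and barycentric spanners (Awerbuch & Kleinberg, 2008).

## 3 Problem setting

### 3.1 Preliminaries

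We divide actions by $A$, parameters by $B$ and rewards by $\kappa AB$. This leaves $\rho$ as the only parameter of the link. Throughout, $d\ge2$, $T\ge2$ and $\rho,\chi\ge1$.

**Assumption 3.1 (Generalized linear rewards).** All actions and $\theta^*$ lie in the unit ball of $\mathbb R^d$. The link $h$ is continuously differentiable, with $1\le h'\le\rho$. We write $f_\theta(a)=h(\langle a,\theta\rangle)$.

In round $t$ the environment, knowing the past, chooses a nonempty compact decision set $\mathcal D_t$ and a function $\sigma_t:\mathcal D_t\to[0,\infty)$. The learner sees $\mathcal D_t$ and draws $a_t\in\mathcal D_t$. It then observes $r_t=f_{\theta^*}(a_t)+\epsilon_t$ and $\sigma_t(a_t)$.

**Assumption 3.2 (Variance budgets).** Given $a_t$ and everything before it, $\epsilon_t$ has mean zero and variance at most $\sigma_t(a_t)^2$. Almost surely,
$$\sum_{t=1}^T\sigma_t(a_t)^2\le J,\qquad \sum_{t=1}^T\sup_{a\in\mathcal D_t}\sigma_t(a)^2\le\chi J.$$

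**Remark 3.3.** In the model of Zhao et al. (2022), every $\sigma_t$ is at most $R$, so one can take $\chi=R^2T/J$. If the variance changes over time but does not depend on the action, one can take $\chi=1$.

### 3.2 Minimax regret

Let $\mathrm{Regret}(T)=\sum_t[\max_{a\in\mathcal D_t}f_{\theta^*}(a)-f_{\theta^*}(a_t)]$, and define
$$\mathfrak R=\sup_h\ \inf_{\text{learner}}\ \sup_{\theta^*,\,\text{environment}}\mathbb E\,\mathrm{Regret}(T),$$
subject to Assumptions 3.1 and 3.2. The learner knows $h,\rho,J,\chi$ and $T$. The worst link may depend on $d,\rho,J,\chi$ and $T$.

## 4 Warmup: noise with constant variance

**Theorem 4.1 (Lower bounds for constant variance).** Let $J\ge1$ and $T\ge Cd\rho^2\sqrt J$. For each claim below there are a link and a fixed decision set such that, with noise $N(0,J/T)$, every learner suffers the stated expected regret for some $\theta^*$.

(a) The regret is at least $c\rho^{(d-1)/(d+3)}\sqrt J$.

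(b) If $d\ge C_0\log(2\rho)$, where $C_0$ is an absolute constant, the regret is at least $cd\rho\sqrt J$.

**Remark 4.2.** The sphere holds about $g^{-(d-1)/2}$ disjoint caps of height $g$, and the link can place a bump of height $\rho g$ on each. Searching the caps and learning from the flat part of the link take equally long when $g^{-(d-1)/2}=(\rho g)^2$. This balance gives the exponent in (a).

## 5 General lower bound for heteroscedastic noise

### 5.1 Construction

Offer the action $0$ without noise. It reveals nothing and uses none of the budget $J$. The environment can then run many phases, each with new risky actions, while the learner waits at $0$.

Fix positive integers $k,\ell,n$, and put $\alpha_i=\frac\pi6(1+\frac in)$. For a phase $p$, a location $u\in[\ell]^{d-2}$ and $i\in[n]$, define vectors in $\mathbb R^d$ by
$$a_{p,u,i}=\big(\cos\alpha_i,\ \ \sin\alpha_i+8(p-\|u\|^2)\cos\alpha_i,\ \ 4u\cos\alpha_i\big),$$
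$$\theta_{p,u,i}=\big(\cos\alpha_i-8(p+\|u\|^2)\sin\alpha_i,\ \ \sin\alpha_i,\ \ 4u\sin\alpha_i\big).$$
For $d=2$ the vector $u$ is empty. Expanding the inner product gives
$$\langle a_{p,u,i},\theta_{p',u',j}\rangle=\cos(\alpha_i-\alpha_j)-8\cos\alpha_i\sin\alpha_j\,\big(p'-p+\|u-u'\|^2\big).\tag{5.1}$$

Up to rescaling, phase $p\in[k]$ offers $0$ and all the actions $a_{p,u,i}$. The link has two steep steps. The first, just below zero, makes a wrong risky action costly. The second, just below one, rewards only the exactly correct action.

### 5.2 Regret lower bounds

**Theorem 5.1 (Lower bound for action-dependent variance).** Let $J\ge1$ and $T\ge Cd\rho^2\sqrt J$. Then
$$\mathfrak R\ge\frac cd\min\big\{\Psi,\rho^{d/(d+4)}\big\}\sqrt J.$$
The hard instances have finite decision sets fixed in advance and Gaussian noise of variance at most $\chi J/T$.

**Corollary 5.2.** Under the same conditions, $\mathfrak R\ge c\,d\Phi\sqrt J/\log^2(2\rho)$.

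**Remark 5.3.** For $d\ge3$ we take $n=1$. A larger $n$ lets the second step be $\sqrt n$ times the first, so the phases can be shorter and more numerous. The price is less room for locations $u$. In the plane there are no locations to lose, which is why its exponents are different.

## 6 Matching upper bounds

### 6.1 Confidence sets from pairwise tests

Let $\Theta$ be a $(\rho T^2)^{-1}$-net of the unit ball with $|\Theta|\le(3\rho T^2)^d$. For a sufficiently large absolute constant $C_1$, set
$$\beta=1+\log(2T|\Theta|),\qquad Q=1320\,d\beta\log(1+T^2),\qquad \bar J=J+\rho^4Q,$$
$$N=(dL)^{C_1}\Phi^2,\qquad \zeta=288\,dN^{-2/d},\qquad \eta=\sqrt{Q/(N\bar J)}.$$
Write $\bar\sigma_t(a)^2=\sigma_t(a)^2+1/T$. With $f=f_\theta(a_t)$ and $f'=f_{\theta'}(a_t)$, the evidence for $\theta$ against $\theta'$ in round $t$ is
$$\psi_t(\theta,\theta')=\operatorname{arsinh}\frac{(f-f')\big(r_t-\frac{f+f'}2\big)}{2\big(\bar\sigma_t(a_t)^2+(f-f')^2\big)}=-\psi_t(\theta',\theta).$$

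Let $F_t(\theta)=\max_{a\in\mathcal D_t}f_\theta(a)$, attained at $a_t(\theta)$. Starting from $\mathcal C_1=\Theta$ and the uniform distribution $\nu_1$, define
$$\mu_t(\theta)\propto\nu_t(\theta)\,\mathbf 1\{\theta\in\mathcal C_t\}\,e^{\eta F_t(\theta)},\qquad 
\nu_{t+1}(\theta)=\mu_t(\theta)\,\mathbb E_{\theta'\sim\mu_t}\frac2{1+e^{\psi_t(\theta',\theta)}},\tag{6.1}$$
$$\mathcal C_{t+1}=\Big\{\theta\in\mathcal C_t:\ \max_{\theta'\in\Theta}\sum_{s\le t}\psi_s(\theta',\theta)\le\beta\Big\}.\tag{6.2}$$
Antisymmetry of $\psi_t$ makes $\nu_{t+1}$ a probability distribution. The support of $\mu_t$ is $\mathcal C_t$.

### 6.2 Two geometric lemmas

**Lemma 6.1 (Two-scale partition).** Let $0<g\le\omega\le S$. For finitely many pairs $(v_i,\theta_i)\in\mathbb R^d\times\mathbb R^d$, put $Z_{ij}=\langle v_i,\theta_j\rangle$. Suppose that $|Z_{ij}|\le S$, $Z_{ij}\le Z_{jj}$ and $0\le Z_{jj}\le\omega$ for all $i,j$. Then the indices can be split into at most
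$$d^{Cd}\big(1+\log(S/\omega)\big)^2\,(S/\omega)^{\frac{d-2}2}\,(\omega/g)^{\frac{d-1}2}$$
cells such that $Z_{ij}\ge Z_{jj}-g$ whenever $i$ and $j$ share a cell.

**Lemma 6.2 (Successive cuts of a cone).** Let $g>0$ and $H\ge1$. Suppose that $\|\theta_i\|\le1$, $\|v_i\|\le H$ and $\langle v_i,\theta_i\rangle\in[0,1]$ for $i\in[n]$. Suppose also that, for all $i<k$,
$$\langle v_i,\theta_k\rangle\in[-1,0),\qquad\langle v_i,\theta_i-\theta_k\rangle\ge g.$$
Then $n\le(1+d\log_2H)\big(2+2(72d/g)^{d/2}\big)$.

### 6.3 Algorithm and regret bound

Fix a round and drop its index. Let $m(a)$ and $\mathrm{sd}(a)$ be the mean and standard deviation of $f_\theta(a)$ under $\theta\sim\mu$. The *leader* $a^+$ maximizes $m$ over $\{a(\theta):\theta\in\mathcal C\}$. The estimated gap of an action and the estimated regret of the leader are
$$\gamma(a)=m(a^+)-m(a),\qquad G=\mathbb E_\mu F(\theta)-m(a^+)\ge0.$$
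We measure uncertainty by
$$w(a)=\max_{\theta,\theta'\in\mathcal C}\langle a,\theta-\theta'\rangle,\qquad u(a)=\max\{\mathrm{sd}(a),w(a)\},\qquad U(a)=u(a)+u(a^+).$$

**Lemma 6.3 (Existence of a challenger).** If $G\ge1/T$, there is $\theta\in\mathcal C$ such that $b=a(\theta)$ satisfies one of the following:

- (A) $\max\{G,\gamma(b)\}\le\sqrt N\,U(b)$.
- (B) $\gamma(b)>G$ and $\chi G\gamma(b)\le NU(b)^2$.
- (C) $\gamma(b)>G$ and $\langle b-a^+,\theta\rangle+\gamma(b)/\rho\ge\zeta U(b)$.

A challenger of type (A) is informative enough to play half the time. One of type (B) is worth playing occasionally. If one of type (C) loses to the leader, it cuts deeply into the cone of plausible parameters, and Lemma 6.2 limits how often this happens.

**Algorithm 1** Leader and challenger

For $t=1,\dots,T$:

1. Observe $\mathcal D_t$. If $\mathcal C_t$ is empty, play arbitrarily from now on. Otherwise compute $\mu_t$, $a_t^+$ and $G_t$.
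2. If $G_t<1/T$, set $b_t=a_t^+$. Otherwise take $\theta_t$, $b_t$ and a type from Lemma 6.3.
3. Set $q_t=1/2$, except for type (B), where
$$q_t=\max\Big\{\frac{G_t}{2\gamma_t(b_t)},\,q_t'\Big\},\qquad q_t'=\min\Big\{\frac12,\ \frac{\rho^4Q\,w_t(b_t)^2}{\chi\bar J}\Big\}.$$
4. Play $b_t$ with probability $q_t$, and $a_t^+$ otherwise. Update by (6.1) and (6.2).

**Theorem 6.4 (Regret upper bound).** For every $J\ge0$,
$$\mathfrak R=\widetilde O\big(d\Phi\sqrt J+d^2\rho+\rho^3\big).$$
Algorithm 1 attains this bound when $d\le L$. Optimism over $\mathcal C_t$ attains it when $d>L$.

**Corollary 6.5 (Minimax regret).** If $d\rho^3\le\sqrt J\le T/(Cd\rho^2)$, then $\mathfrak R=\widetilde\Theta(d\Phi\sqrt J)$. In this range, the same rate holds in two restricted models:

- with $\chi=R^2T/J\ge1$, for $R$-sub-Gaussian noise with $\sigma_t\le R$;
- with $\chi=1$, for action-independent variances.

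**Remark 6.6.** Replacing $d$ by $d+1$ in $(d-1)/(d+3)$ gives $d/(d+4)$. Thus a guarantee that depends on the noise only through $J$, and on $T$ only through logarithms, must pay the constant-variance exponent of the next dimension.

## 7 Conclusion and future work

For the worst link and large enough $J$ and $T$, the optimal form of (1.1) is $d\Phi\sqrt J$, up to logarithms. Unlike (1.1), our upper bound holds only in expectation, uses known budgets, and comes from an algorithm that enumerates a net. We have not optimized its additive term. An efficient algorithm, and the minimax rate for small $J$, are left open here.

## A Proofs from Section 4

The following testing lemma serves both Section 4 and Section 5.

**Lemma A.1.** Let $H$ be a $C^1$ function on $\mathbb R$ with $1\le H'\le\rho$. Take $km$ pairs $(a_j,\theta_j)$, divided into $k$ phases of $m$ pairs, and one more vector $\theta_0$. Assume that all these vectors have norm at most $\Lambda$. Let $p(j)$ be the phase of $j$, and write $H_j(a)=H(\langle a,\theta_j\rangle)$. Suppose that:

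1. $H_0(0)-H_0(a_j)\ge\gamma$ for every $j$.
2. Under $H_j$, the action $a_j$ exceeds $0$ and every other action of its phase by at least $\Delta$.
3. For every $i$, $\ \frac1{km}\sum_{j:\,p(j)\ge p(i)}(H_j(a_i)-H_0(a_i))^2\le D^2$.

Let $T_0=\lfloor T/k\rfloor$ and $R>0$, and let $M\le kmT_0/8$ be a positive integer. Assume that $\lambda:=R/(2D\sqrt M)\le\Lambda^{-2}$.

Then there is a family of instances satisfying Assumption 3.1, with a common link, Gaussian noise of variance $0$ or $R^2$, and at most $M$ noisy rounds, on which every learner has worst-case expected regret at least
$$\lambda\min\{\gamma M/4,\ \Delta T_0/8\}.$$
If $M=T$, condition 1 is unnecessary, the bound is $\lambda\Delta T_0/8$, and all variances can be $R^2$.

*Proof.* Use the link $h(z)=\lambda H(z/\lambda)$, the risky actions $a_j/\Lambda$, and the parameters $\lambda\Lambda\theta_j$. The mean rewards are then $\lambda H_j$. Each phase lasts $T_0$ rounds and offers $0$ together with its own risky actions. Leftover rounds offer only $0$. The first $M$ risky pulls have variance $R^2$, and all other pulls are noiseless. Write $P_j$ for the law under parameter $j$.

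If more than $M$ risky pulls occur with $P_0$-probability at least $1/4$, the expected regret under $P_0$ is at least $\lambda\gamma M/4$. Assume otherwise, as is automatic when $M=T$.

Let $N_j$ count the pulls of action $j$ among the first $M$ risky pulls. Let $\mathcal E_j$ be the event that at most $M$ risky pulls occur through phase $p(j)$ and that $N_j\le T_0/2$. By Markov's inequality,
$$\frac1{km}\sum_jP_0(\mathcal E_j)\ge\frac34-\frac{2M}{kmT_0}\ge\frac12.$$

Stop the history at the end of phase $p(j)$, or just before the reward of risky pull $M+1$ if that comes first. The stopped history determines $\mathcal E_j$. The divergence of its law under $P_0$ from its law under $P_j$ is
$$\frac{\lambda^2}{2R^2}\sum_{i:\,p(i)\le p(j)}\mathbb E_0[N_i]\,(H_j(a_i)-H_0(a_i))^2.$$
By condition 3, this averages over $j$ to at most $\lambda^2MD^2/(2R^2)=1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $P_j(\mathcal E_j)\ge1/4$ for some $j$. On $\mathcal E_j$, the regret under $P_j$ is at least $\lambda\Delta T_0/2$.

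Finally, the action $0$ has the same mean under every parameter. Giving it variance $R^2$ when $M=T$ therefore changes nothing in the argument. □

All our links have the form
$$H(z)=z+(1-1/\rho)\varphi(z),\qquad \varphi\in C^1,\quad0\le\varphi'\le\rho.\tag{A.1}$$
Then $\max\{1,\varphi'\}\le H'\le\rho$. Such a $\varphi$ can rise by any amount up to $\rho g/2$ across an interval of length $g$ and be constant on both sides of it.

**Proof of Theorem 4.1(a).** Put $\delta=\rho^{-2/(d+3)}/8$ and $g=\delta^2/2$. A maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has
$$m\ge\delta^{-(d-1)}\ge8\rho^{2(d-1)/(d+3)}$$
points. Lift them to a hemisphere. This gives unit vectors $x_1,\dots,x_m\in\mathbb R^d$ with $\langle x_i,x_j\rangle\le1-g$ for $i\ne j$.

Let $\varphi$ rise from $0$ to $\Delta=\rho g/2=\rho^{(d-1)/(d+3)}/256$ on $[1-g,1]$. Apply Lemma A.1 with $a_j=\theta_j=x_j$, $\theta_0=0$, $k=\Lambda=1$, $M=T$ and $R^2=J/T$. The average in condition 3 is at most $2+2\Delta^2/m\le4$, so we take $D=2$. Then $\lambda=\sqrt J/(4T)\le1$, and the regret is at least $\Delta\sqrt J/32$. □

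**Proof of Theorem 4.1(b).** The decision set is the unit ball. Put $\sigma^2=J/T$ and $r=d\sqrt J/(16T)\le1/2$. Let $h$ have the form (A.1), with $\varphi$ rising from $0$ to $\rho r/8$ on $[r/4,r/2]$. Draw $\theta\sim N(0,r^2I/d)$. Let $P$ be the joint law of $\theta$ and the history. Let $P'$ be the joint law when the same learner receives rewards generated by the identity link.

Under $P'$ the posterior is Gaussian, with some mean $m_t$ and covariance
$$\Sigma_t=\Big(dr^{-2}I+\sigma^{-2}\sum_{s\le t}a_sa_s^\top\Big)^{-1}.$$
Consequently
$$\mathbb E'\|m_T\|^2=\mathbb E'\operatorname{tr}(\Sigma_0-\Sigma_T)\le\frac{Tr^4}{d^2\sigma^2}=\frac{r^2}{256},$$
where the inequality applies $1/y-1/(y+x)\le x/y^2$ to each eigenvalue. Let $\tau$ be the first $t$ with $\|m_t\|>r/8$. Doob's inequality gives $P'(\tau\le T)\le1/4$.

Let $X$ count the rounds $t\le\min\{\tau,T\}$ with $\langle a_t,\theta\rangle>r/4$. Before each round $t\le\tau$, this inner product has posterior mean at most $r/8$ and posterior variance at most $r^2/d$. Thus $\mathbb E'X\le Te^{-d/128}$. The two links agree below $r/4$. So for $\theta$ and the history stopped at $\min\{\tau,T\}$,
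$$\mathrm{KL}(P'\|P)\le\frac{(\rho r/8)^2}{2\sigma^2}\,\mathbb E'X\le\rho^2d^2e^{-d/128}.$$

Let $\mathcal E=\{\tau>T,\ X\le T/2,\ r/2\le\|\theta\|\le2r\}$. Markov's and Chebyshev's inequalities give $P'(\mathcal E)\ge3/4-2e^{-d/128}-4/d$. For large $C_0$, Pinsker's inequality then gives $P(\mathcal E)\ge1/2$. On $\mathcal E$ the regret is at least $T\rho r/16$. Hence some $\theta$ of norm at most $2r\le1$ has expected regret at least $T\rho r/32=d\rho\sqrt J/512$. □

## B Proofs from Section 5

**Proof of Theorem 5.1.** The class of environments grows with $\chi$, and $\Psi=\rho^{d/(d+4)}$ at $\chi=\rho^{4/(d+4)}$. So we may assume that $\chi\le\rho^{4/(d+4)}$. Choose $k=\lceil\chi\sqrt n\,\rceil$ and
$$(n,\ell)=\begin{cases}\big(1,\ \lceil(\rho^2/\chi)^{1/(d+2)}\rceil\big),&d\ge3,\\ \big(\lceil(\rho^2/\chi^3)^{2/13}\rceil,\ 1\big),&d=2.\end{cases}$$
Every quantity being rounded is at least one.

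Use the vectors of Section 5.1, so that $m=n\ell^{d-2}$. Let $\theta_0$ be any $\theta_{k+1,u,i}$. Put $\Lambda=20(k+(d-2)\ell^2)$. All norms are at most $\Lambda$, and all inner products in (5.1) are at most $\Lambda/2$ in absolute value.

Set $g=1/(10n^2)$. Since $\cos\alpha_i,\sin\alpha_j\ge1/2$ and $1-\cos(\pi/(6n))\ge g$, the inner product (5.1) with $p'\ge p$:

- is at most $-1$ if $(p,u)\ne(p',u')$;
- lies in $[0,1-g]$ if $(p,u)=(p',u')$ and $i\ne j$;
- equals $1$ if the two triples coincide.

Put $\Delta=\rho g/2$ and $\gamma=\Delta/\sqrt n$. In (A.1), let $\varphi$ equal $0$ on $(-\infty,-1]$, $\gamma$ on $[0,1-g]$, and $\gamma+\Delta$ on $[1,\infty)$. Conditions 1 and 2 of Lemma A.1 follow from the three cases above.

Now fix an action. The term $\varphi$ vanishes under $\theta_0$. Its squares under the parameters of the same or later phases sum to $(n-1)\gamma^2+(\gamma+\Delta)^2\le5n\gamma^2$. So condition 3 holds with
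$$D^2=2\Lambda^2+\frac{10\gamma^2}{k\ell^{d-2}}.$$

Take $R^2=\chi J/T$ and $M=\lfloor T/(16\chi)\rfloor$. Both budgets of Assumption 3.2 are met. Since $\chi\le\rho$ and $k\le\Lambda\le Cd\rho$, the hypothesis on $T$ gives
$$M\ge\frac T{32\chi},\qquad kT_0\ge\frac T2\ge8M,\qquad\lambda\Lambda^2\le\frac{C\chi\Lambda\sqrt J}T\le1.$$
Also $k\le2\chi\sqrt n$, so $\Delta T_0\ge\gamma T/(4\chi)\ge4\gamma M$. Lemma A.1 now yields
$$\mathfrak R\ge\frac{\gamma R\sqrt M}{8D}\ge c\sqrt J\,\min\Big\{\frac{\rho}{n^{5/2}(k+(d-2)\ell^2)},\ \sqrt{k\ell^{d-2}}\Big\}.$$

For $d\ge3$, the restriction on $\chi$ gives $k\le2\ell^2$. The two entries of the minimum are then at least $c\Psi/d$ and $\Psi$. For $d=2$, $k$ is of order $\rho^{2/13}\chi^{10/13}$ and $n^{5/2}$ is of order $\rho^{10/13}\chi^{-15/13}$. Both entries are then of order $\rho^{1/13}\chi^{5/13}$. □

**Proof of Corollary 5.2.** If $d\ge C_0\log(2\rho)$, use Theorem 4.1(b) and $\Phi\le\rho$. Otherwise, Theorems 4.1(a) and 5.1 give $\mathfrak R\ge c\Phi\sqrt J/d$, and $1/d\ge d/(C_0\log(2\rho))^2$. □

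## C Proofs from Section 6

### C.1 The geometric lemmas

We use two elementary facts.

**(F1)** A finite matrix $Z_{ij}=\langle v_i,\theta_j\rangle$ with $|Z_{ij}|\le S$ can be written as $Z_{ij}=dS\langle x_i,y_j\rangle$, with $x_i,y_j$ in the unit ball of $\mathbb R^d$.

To see this, choose among the $\theta_j$ a basis $(e_l)$ of their span with maximal volume. By Cramer's rule, the coordinates of every $\theta_j$ lie in $[-1,1]$. Let $y_j$ be this coordinate vector divided by $\sqrt d$, and let $x_i=(\langle v_i,e_l\rangle)_l/(S\sqrt d)$. Pad with zeros if necessary.

**(F2)** For $k\ge1$ and $0<\delta\le1$, the unit sphere of $\mathbb R^k$ splits into at most $2k(3/\delta)^{k-1}$ sets of diameter at most $2\delta$.

Indeed, the balls of radius $\delta/2$ around a maximal $\delta$-separated set are disjoint and lie in the shell with radii $1\pm\delta/2$. Comparing volumes gives the count.

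**Proof of Lemma 6.1.**

*Step 1: blocks on which $|Z_{ij}|\le200\omega$.* Apply (F1) and put $\varepsilon=\omega/(dS)$. Then $\langle x_i,y_j\rangle\le\varepsilon$ and $\langle x_j,y_j\rangle\ge0$. The indices with $\|x_i\|\le\varepsilon$ form one block. The remaining indices with $\|y_i\|\le\varepsilon$ form another.

Group the other indices by $\|x_i\|\in(r/2,r]$ and $\|y_i\|\in(r'/2,r']$, where $r,r'\le1$ are powers of two. There are at most $(1+\log_2(1/\varepsilon))^2$ groups. Within a group,
$$c_{ij}:=\langle\hat x_i,\hat y_j\rangle\le\varepsilon':=4\varepsilon/(rr').$$
If $\varepsilon'>1/2$, then $|Z_{ij}|\le8\omega$ on the group, and it is a block. Assume that $\varepsilon'\le1/2$.

The unit vector along $\hat x_i-\hat y_i$ has inner product at least $1/2$ with both $\hat x_i$ and $-\hat y_i$. Fix a $1/4$-net of the sphere with at most $9^d$ points. Assign to $i$ a net point $e$ such that $\langle e,\hat x_i\rangle$ and $-\langle e,\hat y_i\rangle$ lie in $[1/4,1]$.

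There is then a unit vector $z_i=s_i\hat x_i+t_i\hat y_i$ orthogonal to $e$, with $s_i,t_i>0$ and $s_i/t_i\in[1/4,4]$. Since $s_i^2+t_i^2\le1\le s_i+t_i$, we have $s_i,t_i\in[1/5,1]$.

Split the group according to $e$. Split it further by applying (F2) to the vectors $z_i\in e^\perp$, with $\delta=\sqrt{\varepsilon'}$. This gives at most $9^d\cdot2d\,(9/\varepsilon)^{(d-2)/2}$ blocks. For $i,j$ in one block,
$$\langle s_i\hat x_i-s_j\hat x_j,\ t_i\hat y_i-t_j\hat y_j\rangle\le\|z_i-z_j\|^2/4\le\varepsilon',$$
where the first inequality is $\langle p,q\rangle\le\|p+q\|^2/4$. Expand the left side and use $c_{ii},c_{jj}\ge0$ and $c_{ji}\le\varepsilon'$. This gives $s_it_jc_{ij}\ge-2\varepsilon'$. Hence $c_{ij}\ge-50\varepsilon'$ and $Z_{ij}\ge-200\omega$.

*Step 2: cells inside a block.* Apply (F1) afresh to the block, so that $Z_{ij}=200d\omega\langle x_i,y_j\rangle$. The indices with $y_j=0$ form one cell. For each other index, choose $t_j\ge1$ with $\|x_j+t_jy_j\|=2$.

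Apply (F2) to the unit vectors $(x_j+t_jy_j)/2$, with $\delta^2=g/(800d\omega)$. Within a cell,
$$t_i\langle x_i-x_j,y_i\rangle+t_j\langle x_j-x_i,y_j\rangle=\langle x_i-x_j,\ t_iy_i-t_jy_j\rangle\le4\delta^2.$$
Both terms on the left are nonnegative, so $Z_{jj}-Z_{ij}\le800d\omega\delta^2=g$. Each block has at most $1+2d(7200d\omega/g)^{(d-1)/2}$ cells. Multiplying the counts of the two steps proves the lemma. □

**Proof of Lemma 6.2.** Let $E_i$ consist of the $\theta_k$ with $k\ge i$ and the standard basis vectors divided by $H$. Let $V_i\in[H^{-d},1]$ be the largest absolute determinant of $d$ vectors from $E_i$. The sequence $V_i$ is nonincreasing. So $[n]$ splits into at most $1+d\log_2H$ intervals, on each of which $V_i$ varies by a factor of at most two.

Fix an interval, and take a basis $(e_l)$ attaining $V_j$ at its last index $j$. For $i$ in the interval, Cramer's rule bounds the coordinates of $\theta_i$ by $2$ in absolute value. The hypotheses give $|\langle v_i,e_l\rangle|\le1$. Thus $\langle v_i,\theta_k\rangle=2d\langle x_i,y_k\rangle$ on the interval, with $x_i,y_k$ in the unit ball.

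Discard the first and last indices of the interval. If any remain, their $x_i$ and $y_i$ are nonzero, and $g':=g/(2d)\le1/2$. For each remaining $i$, choose a unit vector $u_i\perp y_i$ such that the plane $\Pi_i=\mathrm{span}(y_i,u_i)$ contains $x_i$. Let $K_i$ be the set of points $y_i+s\hat y_i+o$ with $s\in[0,1]$ and
$$o=(1-g'/2)\hat x_i+tu_i+o',\qquad|t|\le g'/4,\quad o'\perp\Pi_i,\quad\|o'\|\le\sqrt{g'}/2.$$
Then $\|o\|^2\le(1-g'/4)^2+g'/4\le1$, so $K_i$ lies in the ball of radius $3$.

On $K_i$, the functional $\langle\hat x_i,\cdot\rangle$ is at least $\langle\hat x_i,y_i\rangle+1-3g'/4$. On $K_k$ with $k>i$, it is at most
$$\langle\hat x_i,y_k\rangle+1\le\langle\hat x_i,y_i\rangle+1-g'.$$
The sets $K_i$ are therefore disjoint. Each has volume $2\mathrm v_{d-2}(g'/4)^{d/2}$, where $\mathrm v_k$ is the volume of the unit ball of $\mathbb R^k$. Since $\mathrm v_d/\mathrm v_{d-2}=2\pi/d$, there are at most $2(36/g')^{d/2}$ of them. □

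### C.2 Existence of a challenger

We first note that every $b=a(\theta)$ with $\theta\in\mathcal C$ satisfies
$$|\langle b-a^+,\theta'\rangle|\le U(b)\qquad\text{for all }\theta'\in\mathcal C.\tag{C.1}$$
Indeed, this linear function of $\theta'$ varies by at most $U(b)$ on $\mathcal C$ and is nonnegative at $\theta$. It is nonpositive somewhere on $\mathcal C$, because $m(b)\le m(a^+)$.

**Proof of Lemma 6.3.** Suppose that (A), (B) and (C) fail for every $\theta$. In this proof, $\lesssim$ hides a factor $(dL)^{Cd}$, with $C$ independent of $C_1$.

*Step 1: one scale carries the regret.* Define
$$\Delta_\theta=F(\theta)-f_\theta(a^+),\qquad\gamma_\theta=\max\{G,\gamma(a(\theta))\},\qquad\omega_\theta=\langle a(\theta)-a^+,\theta\rangle+\gamma_\theta/\rho.$$
Then $\mathbb E_\mu\Delta_\theta=G$ and $\omega_\theta\ge(\Delta_\theta+\gamma_\theta)/\rho$. The parameters with $\Delta_\theta>G/2$ contribute at least $G/2$ to this expectation. On them, each of the three quantities lies in an interval whose endpoints have ratio at most $4\rho T$.

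Group these parameters dyadically by all three quantities. Also separate *low* parameters, for which $\gamma(a(\theta))\le G$, from the remaining *high* ones. There are at most $2L^3$ groups. For a group, let $\Delta,\gamma,\omega$ be the minima of the three quantities, let $\pi$ be its $\mu$-mass, and let $S$ be its largest $U(a(\theta))$. Some group has
$$\pi\Delta\ge G/(8L^3).\tag{C.2}$$

Fix this group. By (C.1), $\Delta_\theta$ and $\gamma(a(\theta))$ are at most $\rho S$ on it. Since $G<2\Delta_\theta$, it follows that $\omega\le3S$. Also $S\le4\rho$ and $\omega\ge1/(\rho T)$. Put
$$x=\frac{\Delta+\gamma}\gamma\ge1,\qquad z=\frac{\rho\omega}{\Delta+\gamma}\ge1,\qquad Y=\frac{\rho S}\gamma,$$
so that $S/\omega=Y/(xz)$ and $xz\le3Y$. The failure of (A) gives
$$S<2\gamma/\sqrt N,\qquad Y<2\rho/\sqrt N.\tag{C.3}$$

*Step 2: two bounds on the mass.* Let $Z_{ij}=\langle a(\theta_i)-a^+,\theta_j\rangle$ on the group. Lemma 6.1 applies with $6S$ and $2\omega$ in place of $S$ and $\omega$. For a cell, fix one of its actions $b=a(\theta_i)$. Under $\mu$, the variable $f_\theta(b)-f_\theta(a^+)$ has mean $-\gamma(b)$ and standard deviation at most $S$.

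First take $g=(\Delta+\gamma)/(6\rho)$. On the cell, the variable is at least $\Delta-\rho g$. So it exceeds its mean by at least $(\Delta+\gamma)/6$. Here we use $\gamma(b)\ge\gamma$ in a high group, and $\gamma(b)\ge0$ with $\gamma=G<2\Delta$ in a low group. By Chebyshev's inequality, the cell has mass at most $36S^2/(\Delta+\gamma)^2$. Summing over cells and using $\Delta\le x\gamma$, we get
$$\pi\Delta\lesssim\frac{S^2}\gamma\Big(\frac Y{xz}\Big)^{\frac{d-2}2}\,\frac{z^{(d-1)/2}}x.\tag{C.4}$$

For a high group, also take $g=\omega/4$, which is at most $Z_{jj}+\gamma/(2\rho)$ for every $j$. Then $Z_{ij}\ge-\gamma/(2\rho)$ on a cell. So the variable is at least $-\gamma/2$ there, and it exceeds its mean by at least $\gamma/2$. The same argument gives
$$\pi\Delta\lesssim\frac{S^2}\gamma\Big(\frac Y{xz}\Big)^{\frac{d-2}2}\,x.\tag{C.5}$$

*Step 3: a low group.* Here $\gamma=G$. Since $x\ge1$ and $z\le3Y$, (C.2)–(C.4) give $G\lesssim(G/N)\,Y^{(d-1)/2}$. By (C.3),
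$$N^{(d+3)/4}\lesssim\rho^{(d-1)/2}.\tag{C.6}$$

*Step 4: a high group.* The failure of (C) gives $\gamma/\rho\le\omega<\zeta S$. With (C.3), this yields
$$N<(576d\rho)^{2d/(d+4)}.\tag{C.7}$$
The failure of (B) gives $S^2/\gamma<2\chi G/N$.

For $d\ge3$, take the geometric mean of (C.4) and (C.5). With (C.2), we obtain
$$N\lesssim\chi\,(Y/x)^{(d-2)/2}z^{(3-d)/4}\le\chi Y^{(d-2)/2}.$$
For $d=2$, weight (C.4) and (C.5) by $2/5$ and $3/5$. Since $xz=\rho\omega/\gamma<\zeta Y$, we obtain
$$N\lesssim\chi(xz)^{1/5}\lesssim\chi\,(\rho N^{-3/2})^{1/5}.$$
By (C.3), these bounds become
$$N^{(d+2)/4}\lesssim\chi\rho^{(d-2)/2}\quad(d\ge3),\qquad N^{13/10}\lesssim\chi\rho^{1/5}\quad(d=2).\tag{C.8}$$

Taking roots reduces each hidden factor to $(dL)^C$. For a low group, (C.6) gives $N\le(dL)^C\rho^{2(d-1)/(d+3)}$. For a high group, (C.7) and (C.8) give $N\le(dL)^C\min\{\Psi,\rho^{d/(d+4)}\}^2$. Both contradict the definition of $N$ once $C_1>C$. □

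### C.3 Estimation

Let $\theta^\circ\in\Theta$ be nearest to $\theta^*$, and write $f^\circ=f_{\theta^\circ}$. Then $|f^\circ-f_{\theta^*}|\le T^{-2}$. Let $p_t$ be the conditional law of $a_t$. Define
$$\iota_t(\theta,a)=\frac{(f_\theta(a)-f^\circ(a))^2}{\bar\sigma_t(a)^2+(f_\theta(a)-f^\circ(a))^2},\qquad\iota^{\rm lin}_t(a)=\min\Big\{1,\frac{w_t(a)^2}{\bar\sigma_t(a)^2}\Big\},$$
and $\mathcal I_t(a)=\mathbb E_{\mu_t}\iota_t(\theta,a)+\iota_t^{\rm lin}(a)$.

**Lemma C.1.** Given $a_t$ and everything before it,
$$\mathbb E\,e^{\psi_t(\theta,\theta^\circ)}\le1-\iota_t(\theta,a_t)/8+1/T.$$

*Proof.* Write $\xi=r_t-f^\circ(a_t)$, $\delta=f_\theta(a_t)-f^\circ(a_t)$ and $\lambda=\delta/(2(\bar\sigma^2+\delta^2))$, where $\bar\sigma=\bar\sigma_t(a_t)$. Then
$$|\mathbb E\xi|\le T^{-2},\qquad\mathbb E\xi^2\le\bar\sigma^2,\qquad|\lambda|\le\sqrt T/4,\qquad\lambda\delta=\iota/2.$$
For $y=\lambda(\xi-\delta/2)$, we have $e^\psi=y+\sqrt{1+y^2}\le1+y+y^2/2$. Moreover, $\mathbb Ey\le-\iota/4+|\lambda|T^{-2}$ and $\mathbb Ey^2/2\le\iota/8+|\lambda|T^{-2}/4$. Adding these bounds proves the claim. □

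Call round $t$ *good* if, for all $t'<t$ and $\theta\in\Theta$,
$$\sum_{s\le t'}\big(\psi_s(\theta,\theta^\circ)+\iota_s/8\big)\le\beta$$
holds both for $\iota_s=\iota_s(\theta,a_s)$ and for $\iota_s=\mathbb E_{a\sim p_s}\iota_s(\theta,a)$. By Lemma C.1, the exponential of each such sum, multiplied by $e^{-t'/T}$, is a supermartingale. Ville's inequality and a union bound show that all rounds are good with probability at least $1-1/T$.

The good rounds form an initial segment, and whether round $t$ is good is determined before it starts. We write $\sum'$ for a sum over good rounds. In a good round, (6.2) and antisymmetry give $\theta^\circ\in\mathcal C_t$ and, for every $\theta\in\mathcal C_t$,
$$\sum_{s<t}\iota_s(\theta,a_s)\le16\beta,\qquad\sum_{s<t}\mathbb E_{a\sim p_s}\iota_s(\theta,a)\le16\beta.\tag{C.9}$$
Since a round costs at most $2\rho$,
$$\mathbb E\,\mathrm{Regret}(T)\le3\rho+\mathbb E\sum\nolimits'\big(F_t(\theta^\circ)-f^\circ(a_t)\big).\tag{C.10}$$

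**Lemma C.2.** For any rule for choosing actions, $\sum'\iota_t^{\rm lin}(a_t)\le Q$, and
$$\mathbb E\sum\nolimits'\Big[\eta\big(F_t(\theta^\circ)-\mathbb E_{\mu_t}F_t\big)+\frac{\mathcal I_t(a_t)}{16}\Big]\le Q.\tag{C.11}$$

*Proof.* Put $x_t=a_t/\bar\sigma_t(a_t)$, so that $\|x_t\|^2\le T$. In a good round, choose $y_t\in\mathcal C_t-\theta^\circ$ with $|\langle a_t,y_t\rangle|\ge w_t(a_t)/2$. By (C.9) and $h'\ge1$,
$$\sum_{s<t}\min\{1,\langle x_s,y_t\rangle^2\}\le32\beta.$$

We partition greedily, as in Russo & Van Roy (2013). With $\lfloor32\beta\rfloor+1\le33\beta$ classes, each $t$ can join a class whose earlier members satisfy $\sum_s\langle x_s,y_t\rangle^2<1$. Let $V_t=I+\sum_sx_sx_s^\top$, summed over those members. Then $y_t^\top V_ty_t\le5$, so
$$\iota_t^{\rm lin}(a_t)\le20\min\{1,\ x_t^\top V_t^{-1}x_t\}.$$
By the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), these minima sum within a class to at most twice the logarithm of the final determinant. That is at most $2d\log(1+T^2)$, which proves the first claim.

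For the second claim, let $Z_t$ be the normalizer of $\mu_t$ in (6.1). Since $\mathbb E_{\mu_t}e^{-\eta F_t}\le1/Z_t$, Jensen's inequality gives $\log Z_t\le\eta\mathbb E_{\mu_t}F_t$. In a good round, therefore,
$$\log\frac{\nu_{t+1}(\theta^\circ)}{\nu_t(\theta^\circ)}\ge\eta\big(F_t(\theta^\circ)-\mathbb E_{\mu_t}F_t\big)+\mathbb E_{\theta\sim\mu_t}\frac{1-e^{\psi_t(\theta,\theta^\circ)}}2,$$
where we used Jensen's inequality again and $\log\frac2{1+y}\ge\frac{1-y}2$. The left side telescopes to at most $\log|\Theta|$. Take expectations, apply Lemma C.1, and add the first claim. This bounds the left side of (C.11) by $\beta+Q/16\le Q$. □

### C.4 The regret bound

Write $\gamma_t=\gamma_t(b_t)$. Call a good round of type (C) *decisive* if $f^\circ(a_t^+)-f^\circ(b_t)>\gamma_t/2$.

**Lemma C.3.** Under Algorithm 1, $\mathbb E\sum_{t\text{ decisive}}\gamma_t\le(dL)^C(\Phi\sqrt J+\rho^3)$.

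*Proof.* Let $\Sigma$ be the sum of $\bar\sigma_t(a_t^+)^2+\bar\sigma_t(b_t)^2$ over the decisive rounds. Decisiveness is determined before $a_t$ is drawn, and each of the two actions has probability $1/2$. So $\mathbb E\Sigma\le2(J+1)$.

Consider the $n\ge1$ decisive rounds with $\gamma_t\in[\varepsilon,2\varepsilon)$. At most $L$ values of $\varepsilon\le2\rho$ are needed. Keep the rounds whose contribution to $\Sigma$ is at most $\tau^2=2\Sigma/n$. At least $n/2$ are kept. For kept rounds $s<t$, put
$$D_{s,t}=\max_{a\in\{a_s^+,b_s\}}|f_{\theta_t}(a)-f^\circ(a)|.$$
The second part of (C.9) gives $\sum_s\min\{1,D_{s,t}^2/\tau^2\}\le64\beta$. So for each $t$, at most $64\beta(1+64\tau^2/\varepsilon^2)$ earlier kept rounds have $D_{s,t}\ge\varepsilon/8$. Greedy coloring splits the kept rounds into at most $65\beta(1+64\tau^2/\varepsilon^2)$ classes, within which $D_{s,t}<\varepsilon/8$.

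For $s<t$ in one class, $f_{\theta_t}(b_s)-f_{\theta_t}(a_s^+)<-\gamma_s/4$. Hence $\langle b_s-a_s^+,\theta_t\rangle<-\gamma_s/(4\rho)$. Define
$$v_s=\frac{\zeta\,(b_s-a_s^+)}{\langle b_s-a_s^+,\theta_s\rangle+\gamma_s/\rho}.$$
Then $\langle v_s,\theta_s\rangle\ge0>\langle v_s,\theta_t\rangle$ and $\langle v_s,\theta_s-\theta_t\rangle\ge\zeta/4$. For $t\ge s$ we have $\theta_t\in\mathcal C_s$, so (C.1) and condition (C) give $|\langle v_s,\theta_t\rangle|\le1$. Also $\|v_s\|\le576d\rho T$.

Lemma 6.2 with $g=\zeta/4$ bounds the size of each class by
$$n_0=4N\big(1+d\log_2(576d\rho T)\big)\le(dL)^C\Phi^2.$$
Thus $n\le130\beta n_0\big(1+128\Sigma/(n\varepsilon^2)\big)$, which implies
$$n\varepsilon\le C\big(\beta n_0\rho+\sqrt{\beta n_0\Sigma}\big).$$
Sum over $\varepsilon$, take expectations, and use $\Phi\le\rho$. □

**Proof of Theorem 6.4.** Note that $Q\le Cd^2L^2$.

*Case $d>L$.* Here $\Phi\ge\rho^{1-4/(d+3)}\ge\rho/16$. Play a maximizer of $\max_{\theta\in\mathcal C_t}\langle a,\theta\rangle$. In a good round,
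$$F_t(\theta^\circ)-f^\circ(a_t)\le\rho w_t(a_t)\le\rho\bar\sigma_t(a_t)\sqrt{\iota_t^{\rm lin}(a_t)}+2\rho\,\iota_t^{\rm lin}(a_t).$$
By Lemma C.2 and Cauchy–Schwarz, the sum over good rounds is at most $\rho\sqrt{Q(J+1)}+2\rho Q$. With (C.10), this proves the bound.

*Case $d\le L$.* Run Algorithm 1.

*Step 1: one round.* Fix a good round and drop its index. Define
$$V(a)=\bar\sigma(a)^2+\rho^2w(a)^2,\qquad\bar u(a)=\max\Big\{w(a),\ \sqrt{\mathbb E_\mu(f_\theta(a)-f^\circ(a))^2}\Big\}.$$
Then $\bar u\ge u$ and $\bar u\ge|m-f^\circ|$. Since $|f_\theta-f^\circ|\le\rho w$ on $\mathcal C$, we also have $\bar u^2\le V\mathcal I$. Put
$$X:=\mathbb E_\mu F-\mathbb E_pf^\circ\le G+q\gamma(b)+\mathbb E_p\bar u.$$
We bound $G+q\gamma(b)$ in each case.

- If $G<1/T$, it is less than $1/T$.
- For type (A), it is at most $\frac32\sqrt N\,U(b)\le3\sqrt N\,\mathbb E_p\bar u$.
- For type (C), it is at most $\frac32\gamma(b)$. If the round is not decisive, then $\gamma(b)/2\le\bar u(a^+)+\bar u(b)$, so this is at most $6\,\mathbb E_p\bar u$.
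- For type (B), it is at most $\frac32G+2\rho q'$. Since $G/(2\gamma(b))\le q\le1/2$,
$$G^2\le2qG\gamma(b)\le\frac{2qNU(b)^2}\chi\le\frac{4N}\chi\mathbb E_p\bar u^2\le\frac{4N}\chi\big(V(a^+)+V(b)\big)\mathbb E_p\mathcal I.$$

Let $\mathbf 1_B$ indicate type (B), and put $W=2\mathbb E_pV+\mathbf 1_BV(b)/\chi$. We have $V(a^+)\le2\mathbb E_pV$ and $\mathbb E_p\bar u\le\sqrt{\mathbb E_pV\,\mathbb E_p\mathcal I}$. So in every case,
$$X\le7\sqrt{NW\,\mathbb E_p\mathcal I}+\frac1T+2\rho q'\mathbf 1_B+\frac32\gamma(b)\mathbf 1_{\rm decisive}.\tag{C.12}$$

*Step 2: the variance budgets.* Call an action *wide* if $\rho w_t(a)>\bar\sigma_t(a)$. A wide action has $\iota_t^{\rm lin}(a)\ge\rho^{-2}$. By Lemma C.2, wide actions are played in at most $\rho^2Q$ good rounds. Since $w_t\le2$,
$$\mathbb E\sum\nolimits'V_t(a_t)\le2(J+1)+4\rho^4Q\le6\bar J.$$

In a round of type (B), $b_t$ is played with probability at least $q_t'$. If $b_t$ is not wide, then $q_t'\le\rho^2Q\,\bar\sigma_t(b_t)^2/(\chi\bar J)$. Assumption 3.2 gives $\sum_t\bar\sigma_t(b_t)^2\le\chi\bar J$. Treating wide and other challengers separately, we obtain
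$$\mathbb E\sum\nolimits'\mathbf 1_Bq_t'\le2\rho^2Q.$$
The definitions of $q_t'$ and $\bar J$ give $\rho^2w_t(b_t)^2\le8q_t'\chi\bar J/(\rho^2Q)$. Hence $\mathbb E\sum'\mathbf 1_BV_t(b_t)\le17\chi\bar J$, and so $\mathbb E\sum'W_t\le29\bar J$.

*Step 3: summation.* The first term of (C.12) is at most $\mathbb E_p\mathcal I/(16\eta)+196\eta NW$. Divide (C.11) by $\eta$ and add it to the expected sum of (C.12). The information terms cancel. With (C.10) and Step 2, we get
$$\mathbb E\,\mathrm{Regret}(T)\le\frac Q\eta+C\eta N\bar J+C\rho^3Q+\frac32\,\mathbb E\sum_{t\text{ decisive}}\gamma_t\le(dL)^C\big(\Phi\sqrt J+\rho^3\big),$$
where the last inequality uses the choice of $\eta$, Lemma C.3 and $\Phi\le\rho$. Since $d\le L$, the prefactor is at most a fixed power of $L$. □

**Proof of Corollary 6.5.** In the stated range, $d^2\rho+\rho^3\le2d\sqrt J$. So Theorem 6.4 matches Corollary 5.2. The upper bound applies to both restricted models by Remark 3.3. All the hard instances have Gaussian noise of variance at most $\chi J/T=R^2$, so the lower bound applies to the first model. For $\chi=1$ we have $\Phi=\rho^{(d-1)/(d+3)}$, and the constant-variance instances of Theorem 4.1 give the lower bound for the second. □
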